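\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,thm-restate,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ep}{\mathrm{ep}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{rel}}}

\title{Quantum Walks without Detailed Balance:\\ Entropy Production and the Cost of Estimating Steady States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much irreversibility the quadratic speedup of quantum walks can tolerate. Let $P$ be a Markov chain with mixing time $\tau$ and an unknown stationary distribution. Suppose we have quantum access to $P$ and to a reversible \emph{bridge} chain, including its stationary state, whose transition and stationary probabilities agree with those of $P$ up to constant factors. We show that estimating a stationary expectation of $P$ to error $\epsilon$ has quantum query complexity
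\[
\Theta\big(\sqrt{\tau(1+\sigma\tau)}/\epsilon\big),
\]
where $\sigma$ is the entropy that $P$ produces per step. Thus the quadratic speedup in $\tau$ survives precisely when the chain produces $O(1)$ entropy per mixing time. Earlier quantizations of such chains are biased, and their guarantees need $\sigma\tau\ll1$. Only $O(\sqrt\tau/\epsilon)$ of our queries go to $P$ itself. An explicitly known bridge therefore restores the full speedup for every $\sigma$, and this bound is also optimal. For lattice Langevin chains with a nonconservative force and a roughly uniform steady state, the speedup holds in gate count too. Our algorithm stores a density together with its probability current, and we analyze it through the Poisson equation. It also outputs signed samples whose average sign is bounded below.
\end{abstract}

\section{Introduction}
Molecular motors, driven fluids and reaction networks settle into steady states that carry a persistent flow of probability. Unlike a Gibbs measure, such a state usually has no formula, even up to normalization. It is defined as the stationary distribution of a Markov chain that violates detailed balance, and its averages are computed by running that chain.

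The unadjusted Langevin algorithm (ULA) is a basic example. If the force is a gradient, its irreversibility is a discretization error, which the Metropolis-adjusted algorithm (MALA) removes. If the force is not a gradient, irreversibility belongs to the model, and a Metropolis filter would change the answer.

For reversible chains, quantum walks reduce the dependence on the relaxation time to its square root~\cite{Sze,MNRS,Mon}. Ozgul, Li, Mahdavi and Wang~\cite{OLMW} carried this over to ULA by comparing it with MALA, which serves as a reversible bridge. They showed that if two chains have rows within Hellinger distance $h$, then their quantum walks differ by $O(h)$. Their bound on the resulting error in the stationary state is of order $h\sqrt\tau$, where $\tau$ is the relaxation time of the bridge. The method therefore stops at $h^2\tau\approx1$. What happens beyond that point? Is the speedup really lost, and is the distance to the bridge what decides it?

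We answer both questions for the task of estimating stationary expectations. The speedup is lost gradually, at a rate that we determine up to constant factors. The deciding quantity is the entropy production of the chain itself, and the bridge needs to be accurate only up to constant factors.

There are two obstacles. First, for $h^2\tau\gg1$ the Szegedy walk of the chain can select a completely wrong state (Section~\ref{sec:flat}), so a sharper perturbation bound cannot help. We use a different operator, whose kernel contains the exact steady state paired with its current. Second, entropy production is an average over the steady state, whereas a spectral gap is a worst-case property. We avoid spectral gaps by building, from the Poisson equation, one dual vector for each observable.

\paragraph{Problem formulation}
Let $P$ be an irreducible chain on a finite set $\X$, with stationary distribution $\pi$. Given $g:\X\to[-1,1]$, we want to estimate $\pi(g)=\sum_x\pi_xg_x$ to additive error $\epsilon\in(0,1/2)$ with probability at least $2/3$. The \emph{bridge} is a chain $Q$ that is reversible with respect to a positive distribution $\nu$. Fix $K\ge2$. Hidden constants in our upper bounds depend only on $K$, and polynomially.

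\begin{assumption}[Domination]\label{as:dom}
$P_{xy}\le KQ_{xy}$ for all $x\ne y$.
\end{assumption}
\begin{assumption}[Comparability]\label{as:comp}
$Q_{xy}\le KP_{xy}$ for all $x\ne y$, and $1/K\le\pi_x/\nu_x\le K$ for all $x$.
\end{assumption}

The condition on $\pi/\nu$ is a two-sided warm start. The assumptions allow every row of $P$ to be at constant distance from the corresponding row of $Q$.

\begin{definition}[Entropy production and Hellinger distance]
The entropy production rate~\cite{Sch} of $P$ and the distance from $P$ to the bridge are given by
\[
\ep(P)=\frac12\sum_{x,y}(\pi_xP_{xy}-\pi_yP_{yx})\log\frac{\pi_xP_{xy}}{\pi_yP_{yx}},
\qquad
h(P,Q)^2=\max_x\frac12\sum_y\big(\sqrt{P_{xy}}-\sqrt{Q_{xy}}\big)^2 .
\]
Pairs with $P_{xy}=P_{yx}=0$ are omitted from the first sum.
\end{definition}

We have $\ep(P)=0$ exactly when $P$ is reversible. Under both assumptions, $\ep(P)\le4\log K$ and $\ep(P)=O(h(P,Q)^2)$; see Lemma~\ref{lem:size} for the latter. No converse holds, since $P$ may be reversible and far from $Q$.

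\begin{definition}[Signed sample]
For a random pair $(X,s)\in\X\times\{\pm1\}$, put $m_x=\mathbb E[s\,1\{X=x\}]$. The pair is an $\epsilon$-accurate signed sample if $\mathbb Es\ge1/\mathrm{poly}(K)$ and $\|m/\mathbb Es-\pi\|_1\le\epsilon$.
\end{definition}

Independent signed samples estimate any bounded observable at the usual Monte Carlo rate, up to a bias of $\epsilon$, through the ratio $\sum_is_ig(X_i)/\sum_is_i$. See~\cite{Lyne} for their classical use.

\paragraph{Oracle model}
Let $r_{xy}=P_{xy}/Q_{xy}$, with $r_{xy}=0$ if $x=y$ or $Q_{xy}=0$. We use the following unitaries, their inverses and their controlled versions:
\begin{align*}
\Or_Q\ket x\ket0&=\ket x\sum_y\sqrt{Q_{xy}}\ket y, &
\Or_P\ket{x,y}\ket0&=\ket{x,y}\ket{r_{xy}},\\
\Or_\nu\ket0&=\sum_x\sqrt{\nu_x}\ket x, &
\Or_g\ket x\ket0&=\ket x\ket{g_x}.
\end{align*}
If $Q$ is the Metropolis adjustment of $P$, then $r_{xy}$ is the reciprocal of the acceptance probability. We have no oracle for $\pi$, for its ratios, or for the time reversal of $P$. Arithmetic is treated as exact in query bounds, and the numerical bounds in each theorem are known to the algorithm.

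\paragraph{Main contributions}
Our main algorithm is analyzed in Section~\ref{sec:main}.

\begin{restatable}[Upper bound]{theorem}{thmmain}\label{thm:main}
Suppose Assumptions~\ref{as:dom} and~\ref{as:comp} hold and $\ep(P)\le\sigma$. Let $\tau\ge1$ bound either the mixing time of $P$ or the relaxation time of $Q$. Then $\pi(g)$ can be estimated to error $\epsilon$ using
\[
O\big(\sqrt{\tau(1+\sigma\tau)}/\epsilon\big)\text{ queries to }\Or_Q,\qquad
O\big(\sqrt\tau/\epsilon\big)\text{ queries to }\Or_P,
\]
and $O(1/\epsilon)$ queries to $\Or_\nu$ and $\Or_g$. An $\epsilon$-accurate signed sample can be drawn at the same cost.
\end{restatable}

In terms of the Hellinger distance used in~\cite{OLMW}, we can weaken the warm start or obtain high accuracy. This is proved in Section~\ref{sec:hell}.

\begin{restatable}[Chains close to the bridge]{theorem}{thmhell}\label{thm:hell}
Suppose Assumption~\ref{as:dom} holds, $h(P,Q)\le h\le1$, and $\tau\ge1$.
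\begin{enumerate}
\item[(a)] If $P$ has mixing time at most $\tau$ and $\sum_x\pi_x^2/\nu_x\le M^2$, then $\pi(g)$ can be estimated to error $\epsilon$ with $O(M(\sqrt\tau+h\tau)/\epsilon)$ queries.
\item[(b)] If Assumption~\ref{as:comp} holds and $Q$ has relaxation time at most $\tau$, then an $\epsilon$-accurate signed sample can be drawn with $O((\sqrt\tau+h\tau)\log(1/\epsilon))$ queries to $\Or_Q$, $O(\sqrt\tau\log(1/\epsilon))$ queries to $\Or_P$, and one query to $\Or_\nu$.
\end{enumerate}
\end{restatable}

Section~\ref{sec:lower} gives lower bounds that match in $\tau$, $\sigma$ and $\epsilon$ simultaneously.

\begin{restatable}[Lower bounds]{theorem}{thmlower}\label{thm:lower}
Let $\tau\ge64$ and $\epsilon\le1/2000$. Consider instances that satisfy Assumptions~\ref{as:dom} and~\ref{as:comp} with $K=2$, in which $\nu$ and $g$ are known and $Q$ has relaxation time at most $\tau$.
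\begin{enumerate}
\item[(a)] Let $0\le\sigma\le1$. Under the further promises that $P$ has mixing time at most $\tau$ and $\ep(P)\le\sigma$, estimating $\pi(g)$ to error $\epsilon$ takes $\Omega(\sqrt{\tau(1+\sigma\tau)}/\epsilon)$ queries to $\Or_Q$ and $\Or_P$ in total. If the last promise is replaced by $h(P,Q)\le h$, where $\sqrt{2/\tau}\le h\le1$, the bound is $\Omega((\sqrt\tau+h\tau)/\epsilon)$.
\item[(b)] If $Q$ is known and no further promise is made, the task takes $\Omega(\sqrt\tau/\epsilon)$ quantum queries, or $\Omega(\tau/\epsilon^2)$ classical queries, to $\Or_P$.
\end{enumerate}
\end{restatable}

When $Q$ is known, calls to $\Or_Q$ are free and the query complexity is $\Theta(\sqrt\tau/\epsilon)$, with no penalty for irreversibility. Section~\ref{sec:lattice} makes this gate-efficient for the lattice analogue of ULA.

\begin{restatable}[Nonconservative forces]{corollary}{corlattice}\label{cor:lattice}
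Let $n\ge4$ be a power of two, let $b:\Z_n^d\to[-\frac12,\frac12]^d$ be any force field, and let $P$ move from $x$ to $x\pm e_i$ with probability $(1\pm b_i(x))/(2d)$. Suppose $\pi$ is within a factor $K$ of uniform. Then $\pi(g)$ can be estimated with $O(\sqrt d\,n/\epsilon)$ queries to $b$ and $g$, and an $\epsilon$-accurate signed sample can be drawn with $O(\sqrt d\,n\log(1/\epsilon))$ queries. Both algorithms use $\mathrm{poly}(d,\log(n/\epsilon))$ gates per query.
\end{restatable}

\begin{remark}
The warm start is a real restriction: in a high-dimensional system driven at every site, $K$ or $M$ can be exponentially large. Also, our algorithms return estimates and signed samples, not ordinary samples. The lower bound $\Omega(\sqrt{\tau(1+\sigma\tau)})$ does hold for ordinary sampling (Remark~\ref{rem:lower}), but we do not know whether it can be attained for that task.
\end{remark}

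\paragraph{Related work}
Besides~\cite{OLMW}, the closest work is that of Claudon, Piquemal and Monmarch\'e~\cite{CPM}. One of their methods needs the time reversal of $P$. The other uses the top eigenvector of the matrix $(\sqrt{P_{xy}P_{yx}})$, which approximates $\sqrt\pi$ when $\sum_{x,y}(\sqrt{\pi_xP_{xy}}-\sqrt{\pi_yP_{yx}})^2$ is much smaller than the spectral gap. Under our assumptions this sum is $\Theta(\ep(P))$. They also apply the method to powers of $P$. Drif~\cite{Drif} notes that this requires additional oracles, and tracks the bias of the eigenvector along a sequence of chains. These methods prepare approximate quantum samples and do not query a bridge, so their inputs and outputs differ from ours. Table~\ref{tab} compares the consequences for estimation.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Query complexity & Irreversibility allowed\\
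\hline
Classical trajectory average & $O(\tau/\epsilon^2)$ & any\\
Amplitude estimation on trajectories~\cite{Mon} & $\tilde O(\tau/\epsilon)$ & any\\
Szegedy walk~\cite{Sze,MNRS,Mon} & $\tilde O(\sqrt\tau/\epsilon)$ & none\\
Perturbed Szegedy walk~\cite{OLMW} & $\tilde O(\sqrt\tau/\epsilon)$ & $h^2\tau\lesssim\epsilon^2$\\
Top eigenvector of the discriminant~\cite{CPM} & $\tilde O(\sqrt\tau/\epsilon)$ & $\sigma\tau\lesssim\epsilon^2$\\
\hline
Black-box bridge (Theorems~\ref{thm:main} and~\ref{thm:lower}) & $\Theta(\sqrt{\tau(1+\sigma\tau)}/\epsilon)$ & any\\
Known bridge (Theorems~\ref{thm:main} and~\ref{thm:lower}) & $\Theta(\sqrt\tau/\epsilon)$ & any\\
\hline
\end{tabular}
\caption{Estimating $\pi(g)$ from a warm start without the time reversal of $P$. In rows 3--5, $\tau$ is the inverse gap used in the cited work, and its reflection is combined with amplitude estimation.}\label{tab}
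\end{table}

Fast-forwarding is the different task of applying a power of a transition matrix. It is known for reversible chains~\cite{AS}, and Banerjee, Sharma and Soman~\cite{BSS} study it for a biased cycle, where diffusive and ballistic scales compete as they do here. The Gibbs samplers of~\cite{CLL,LDCL} use reversible dynamics. Those of~\cite{OLMW2} allow nonreversible chains, but speed up the gradient estimates and not the mixing.

Several ingredients are borrowed. Flows enter quantum walks through electric networks~\cite{Bel}, and nonreversible potential theory through~\cite{GL}. Bounding a squared current by entropy production is standard in stochastic thermodynamics~\cite{SFS}. Our use of primal and dual vectors follows the effective spectral gap lemma and approximate span programs~\cite{LMRSS,IJ}, and one rescaling step resembles Dalzell's augmented linear system~\cite{Dal}. Fourier methods for a known part of an operator appear in~\cite{JJKP,TAWL}, and the two-sheeted parity graph comes from~\cite{BACS}.

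\section{Preliminaries}
\paragraph{Notation}
The norm $\|\cdot\|$ is the Euclidean or the operator norm. For a function $v$ on $\X$, let $\hat v$ be the vector with entries $\sqrt{\nu_x}\,v_x$. We write $u=\pi/\nu$, so that $\ip{\hat1}{\hat u}=1$ and $\|\hat u\|^2=\sum_x\pi_x^2/\nu_x$. Under Assumption~\ref{as:comp}, $\|\hat u\|^2\le K$. The conductances $c_{xy}=\nu_xQ_{xy}$ are symmetric. All matrices that we block-encode are real.

\subsection{Classical Markov Chains}
We refer to~\cite{LP} for the following facts. The mixing time $\tmix(P)$ is the least $t$ with $\max_x\|P^t(x,\cdot)-\pi\|_{\mathrm{TV}}\le1/4$. After $j\,\tmix(P)$ steps this distance is at most $2^{-j}$. The relaxation time $\trel(Q)=1/(1-\lambda_2(Q))$ is at most $1+\tmix(Q)/\log2$, and
\begin{equation}\label{eq:poincare}
\|\hat v\|^2\le\trel(Q)\cdot\frac12\sum_{x,y}c_{xy}(v_x-v_y)^2\qquad\text{whenever }\nu(v)=0 .
\end{equation}
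Stationarity alone gives
\begin{equation}\label{eq:dirichlet}
\sum_x\pi_xv_x\,((I-P)v)_x=\frac12\sum_{x,y}\pi_xP_{xy}(v_x-v_y)^2 .
\end{equation}
The \emph{Poisson equation} $(I-P)w=g-\pi(g)$ has a solution, unique up to an additive constant.

\subsection{The Szegedy Walk of a Nonreversible Chain}\label{sec:flat}
The Szegedy walk of $P$ is governed by the discriminant $(\sqrt{P_{xy}P_{yx}})$. The following example shows why we abandon it.

Take $\X=\{0,1\}\times\Z_3$, viewed as two wells, and let $0<\delta,\beta\le1/2$. With probability $\delta$ the chain flips its first coordinate. Otherwise it adds $j\in\{-1,0,1\}$ to its second coordinate, with probability $1/3$ in well $0$ and $(1+\beta j)/3$ in well $1$. This chain is doubly stochastic, so each well has mass $1/2$. It is within Hellinger distance $\beta$ of the reversible chain obtained by setting $\beta=0$.

On functions of the first coordinate, the discriminant acts as
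\[
\begin{pmatrix}1-\delta&\delta\\ \delta&1-\delta-\kappa\end{pmatrix},
\qquad \kappa=\tfrac23(1-\delta)\big(1-\sqrt{1-\beta^2}\big)\ge\beta^2/6 .
\]
The top eigenvalue is at least $1-\delta$, so the Perron vector satisfies $v_1/v_0\le\delta/\kappa$. For $\beta^2\gg\delta$ it misses well $1$ almost entirely.

\subsection{Block-Encodings and Two Technical Lemmas}
A block-encoding of a contraction $G$ is a unitary that has $G$ as a designated block. Products and convex combinations of block-encoded matrices are block-encoded with one use of each. We also use singular value transformation~\cite[Corollary~18]{GSLW}. Let $G=\sum_is_il_ir_i^\dagger$ be a singular value decomposition, and let $p$ be a real polynomial of degree $n$ with $|p|\le1$ on $[-1,1]$. With $O(n)$ uses of the encoding of $G$ and its inverse, one can block-encode $\sum_ip(s_i)l_ir_i^\dagger$ if $p$ is odd, and $p(\sqrt{G^\dagger G})$ if $p$ is even.

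The next two lemmas are proved in Appendix~\ref{app:poly}.

\begin{restatable}[Amplification]{lemma}{lemamp}\label{lem:amp}
For $k\ge1$, with $O(k)$ uses of a block-encoding of $G$ one can block-encode a matrix $G^{[k]}$ that has the same kernel and the following property. For every $y$ there is $y'$ with
\[
(G^{[k]})^\dagger y'=G^\dagger y,\qquad \|y'\|\le5\big(\|G^\dagger y\|+\|y\|/k\big).
\]
\end{restatable}

\begin{restatable}[Filtering]{lemma}{lemfilter}\label{lem:filter}
For odd $n$, with $O(n)$ uses of a block-encoding of $G$ one can block-encode a polynomial $\Phi$ in $G^\dagger G$ such that $0\preceq\Phi\preceq I$, $\Phi$ is the identity on $\ker G$, and:
\begin{enumerate}
\item[(i)] $\|G\Phi^{1/2}\|\le1/n$;
\item[(ii)] $\|\Phi^{1/2}e\|\ge|\ip e\zeta|-n\|G\zeta\|$ for all unit vectors $e,\zeta$.
\end{enumerate}
\end{restatable}

\section{A Stationarity Test from Probability Currents}
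Assumption~\ref{as:dom} holds throughout this section. Let $T\ket x=\sum_y\sqrt{Q_{xy}}\ket{x,y}$, let $S$ swap the two registers, and let $R$ be the diagonal matrix with entries $r_{xy}$. Define the \emph{gradient} and the \emph{flux} by
\[
B=\tfrac1{\sqrt2}(I-S)T,\qquad F=\tfrac1{\sqrt2}(I-S)RT .
\]
The matrix $B/\sqrt2$ is block-encoded with one query to $\Or_Q$. The matrix $F/(\sqrt2K)$ needs two additional queries to $\Or_P$. In coordinates,
\begin{equation}\label{eq:coords}
(B\hat v)_{xy}=\sqrt{c_{xy}/2}\,(v_x-v_y),\qquad
(F\hat v)_{xy}=\frac{\nu_xv_xP_{xy}-\nu_yv_yP_{yx}}{\sqrt{2c_{xy}}},
\end{equation}
and both vanish where $c_{xy}=0$. So $F\hat v$ is the normalized net flow that one step of $P$ produces from the measure $\nu v$. Multiplying the two expressions and summing gives
\begin{equation}\label{eq:factor}
\ip{B\hat w}{F\hat v}=\sum_x\nu_xv_x\,((I-P)w)_x,
\qquad\text{that is,}\qquad F^\dagger B\hat w=\widehat{(I-P)w}.
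\end{equation}
The \emph{stationary current} is $J=F\hat u$. Taking $v=u$ in~\eqref{eq:factor} shows that it is divergence-free: $B^\dagger J=0$.

We need bounds on $J$ and on the solution of the Poisson equation. Their proofs are in Appendix~\ref{app:current}.

\begin{restatable}{lemma}{lemsize}\label{lem:size}
If $h(P,Q)\le h$, then $\|F-B\|\le4\sqrt K\,h$ and $\|J\|\le4\sqrt K\,h\|\hat u\|$. Under Assumption~\ref{as:comp},
\[
K^{-2}\ep(P)\le\|J\|^2\le K^2\ep(P),
\]
and consequently $\ep(P)\le16K^4h(P,Q)^2$.
\end{restatable}

\begin{restatable}{lemma}{lempoisson}\label{lem:poisson}
For every $g:\X\to[-1,1]$, the Poisson equation has a solution $w$ with the following bounds.
\begin{enumerate}
\item[(i)] If Assumption~\ref{as:comp} holds and $\min\{\tmix(P),\trel(Q)\}\le\tau$, then $\|\hat w\|\le4K^3\tau$ and $\|B\hat w\|\le2K^3\sqrt\tau$.
\item[(ii)] If $\tmix(P)\le\tau$ and $h(P,Q)\le h$, then $\|\hat w\|\le4\tau$ and $\|B\hat w\|\le\sqrt{8\tau}+16\sqrt K\,h\tau$.
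\end{enumerate}
\end{restatable}

The stationarity equation $B^\dagger F\phi=0$ has second order. We split it into two first-order equations by treating the current, measured in units of a parameter $\alpha>0$, as a separate unknown.

For $k\ge1$, put $D=(B^\dagger/\sqrt2)^{[k]}$. Lemma~\ref{lem:amp}, with $y=\sqrt2\psi$, gives the only two properties of $D$ that we use:
\begin{equation}\label{eq:D}
DJ=0,\qquad\text{and for every $\psi$ there is $q$ with}\quad
D^\dagger q=B\psi,\quad\|q\|\le5\big(\|B\psi\|+\sqrt2\|\psi\|/k\big).
\end{equation}
On $\mathbb C^\X\oplus\mathbb C^{\X\times\X}$ define
\begin{equation}\label{eq:A}
A=\frac1N\begin{pmatrix}F&-\alpha I\\0&D\end{pmatrix},\qquad N=\sqrt2K+\alpha+1,
\end{equation}
together with the vectors
\[
z=(\hat u,J/\alpha),\qquad e=(\hat1,0),\qquad v_\theta=(\widehat{g-\theta},0).
\]
Then $Az=0$, $\ip ez=1$ and $\ip{v_\theta}z=\pi(g)-\theta$. The matrix $A$ is a convex combination of its three normalized blocks. It is therefore block-encoded with $O(k)$ queries to $\Or_Q$ and $O(1)$ queries to $\Or_P$.

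\begin{lemma}[Stationarity test]\label{lem:test}
Let $0<\alpha=O(1)$ and $1\le n_P\le n_Q$. Suppose that for every $g:\X\to[-1,1]$ the Poisson equation has a solution with
\[
\|B\hat w\|\le n_P,\qquad\alpha\|\hat w\|\le n_Q .
\]
Then, with $O(n_P)$ queries to $\Or_P$ and $O(n_Q)$ queries to $\Or_Q$, one can block-encode a matrix $C$, independent of $g$, with two properties. First, $Cz=0$. Second, for every such $g$ there is $y_g$ with $C^\dagger y_g=v_{\pi(g)}$ and $\|y_g\|\le W$, where $W=O(1)$ is known.
\end{lemma}
\begin{proof}
Take $k=n_Q/n_P$, and apply~\eqref{eq:D} to $\psi=\hat w$. The resulting $q$ satisfies $\alpha\|q\|\le5(\alpha+\sqrt2)n_P$. Set $y=N(B\hat w,\alpha q)$. By~\eqref{eq:factor},
\[
A^\dagger y=\big(F^\dagger B\hat w,\ -\alpha B\hat w+\alpha D^\dagger q\big)=v_{\pi(g)},
\qquad\|y\|\le N(9+5\alpha)\,n_P .
\]
Let $C=A^{[n_P]}$. Since $\|v_{\pi(g)}\|\le2$, Lemma~\ref{lem:amp} gives both properties with $W=10+5N(9+5\alpha)$. The encoding of $C$ uses that of $A$ a total of $O(n_P)$ times, which gives the query counts.
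\end{proof}

The lemma shows where the trade-off comes from. For $z$ to overlap the starting state $e$, we need $\alpha\gtrsim\|J\|\approx\sqrt\sigma$. The dual vector then costs $\alpha\|\hat w\|\approx\sqrt\sigma\,\tau$, and this cost falls on the bridge alone.

\section{Quantum Algorithms for Steady States}
\subsection{Estimation and Signed Sampling}\label{sec:main}
We first turn the test into an estimator and a sampler.

\begin{lemma}\label{lem:est}
In the setting of Lemma~\ref{lem:test}, suppose $\|\hat u\|\le M$ and $\|J\|\le\alpha M$. Then $\pi(g)$ can be estimated to error $\epsilon$ with $O(M/\epsilon)$ uses of $C$, $\Or_\nu$ and $\Or_g$.
\end{lemma}
\begin{proof}
\emph{Testing a guess.} Fix $\theta\in[-1,1]$ and put $\Delta=|\pi(g)-\theta|$. Note that $M\ge1$, and define
\[
\Lambda=I-(1-1/M)\,ee^\dagger,\qquad
G=\frac13\begin{pmatrix}C\\ v_\theta^\dagger\end{pmatrix}\Lambda .
\]
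The matrix $\Lambda$ is a convex combination of $I$ and $I-2ee^\dagger$. Both it and $v_\theta^\dagger/2$ are block-encoded with $O(1)$ queries to $\Or_\nu$ and $\Or_g$. So $G$ is block-encoded with these queries and one use of $C$. Let $\Phi$ be its filter from Lemma~\ref{lem:filter}, with parameter $n$.

The vector $z'=\Lambda^{-1}z=z+(M-1)e$ satisfies
\[
\ip e{z'}=M,\qquad M^2\le\|z'\|^2=\|z\|^2-1+M^2\le3M^2,\qquad\|Gz'\|=\Delta/3 .
\]
On the dual side,
\[
G^\dagger(-y_g,1)=\tfrac13\Lambda\big(v_\theta-v_{\pi(g)}\big)=\frac{\pi(g)-\theta}{3M}\,e .
\]
Apply Lemma~\ref{lem:filter}(ii) to $\zeta=z'/\|z'\|$, and Lemma~\ref{lem:filter}(i) to the last identity. This gives
\begin{equation}\label{eq:sandwich}
\frac1{\sqrt3}-\frac{n\Delta}{3M}\ \le\ \ip e{\Phi e}^{1/2}\ \le\ \frac{3M\sqrt{1+W^2}}{n\Delta}.
\end{equation}

Let $L=180\sqrt{1+W^2}$. Given $0<\gamma\le1/15$, choose an odd $n\in[M/(15\gamma),M/(5\gamma)]$. By~\eqref{eq:sandwich}, $\ip e{\Phi e}\ge1/4$ if $\Delta\le\gamma$, and $\ip e{\Phi e}\le1/16$ if $\Delta\ge L\gamma$. A constant number of Hadamard tests therefore accepts in the first case and rejects in the second, with bounded error, at cost $O(M/\gamma)$.

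\emph{Searching.} Start with the interval $[-1,1]$ and $\ell=2$. Suppose the current interval contains $\pi(g)$ and has length at most $\ell$. Put $\gamma=\ell/(4L)$ and test the $O(L)$ points of a grid of spacing at most $\gamma$ in the interval. If no test errs, then some point is accepted, and every accepted point is within $\ell/4$ of $\pi(g)$. We can thus halve $\ell$. We stop when $\ell\le\epsilon$.

In the $i$th round from the end, repeat each test $O(i)$ times and take the majority, so that the round fails with probability at most $2^{-i}/3$. The total failure probability is at most $1/3$. The total cost is $\sum_{i\ge1}O(i2^{-i}M/\epsilon)=O(M/\epsilon)$.
\end{proof}

\begin{lemma}\label{lem:sign}
Let $\Phi$ be a real block-encoded matrix with $\Phi e=(\phi,\xi)$. One controlled use of $\Phi$ and one query to $\Or_\nu$ produce a pair $(X,s)$ with $\mathbb E[s\,1\{X=x\}]=\sqrt{\nu_x}\,\phi_x$.
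\end{lemma}
\begin{proof}
Run the Hadamard test for the encoding of $\Phi$ on $e$, and measure all registers. If the outcome lies in the designated block and is a vertex $x$, output $x$ with the sign read from the control qubit. This gives $(x,\pm1)$ with probability $\frac14(\sqrt{\nu_x}\pm\phi_x)^2$, and the difference of these two probabilities is $\sqrt{\nu_x}\phi_x$. On any other outcome, output a fixed vertex with a fair random sign.
\end{proof}

\thmmain*
\begin{proof}
We may assume $\sigma\le4\log K$. Set
\[
\alpha=\sqrt{\sigma+1/\tau},\qquad M=K,\qquad n_P=2K^3\sqrt\tau,\qquad
n_Q=4K^3\alpha\tau=4K^3\sqrt{\tau(1+\sigma\tau)} .
\]
Lemma~\ref{lem:poisson}(i) verifies the hypothesis of Lemma~\ref{lem:test}. Lemma~\ref{lem:size} gives $\|J\|\le K\sqrt\sigma\le\alpha M$, and $\|\hat u\|\le\sqrt K\le M$. Lemma~\ref{lem:est} now proves the claim about estimation.

For sampling, let $\Phi$ be the filter of $C$ with parameter $n$, and apply Lemma~\ref{lem:sign}. Since $\Phi\succeq0$ and $\Phi z=z$,
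\[
\mathbb Es=\ip e{\Phi e}\ge\ip ez^2/\|z\|^2\ge1/(2M^2).
\]
For every $g:\X\to[-1,1]$,
\[
\big|m(g)-\pi(g)\,\mathbb Es\big|=|\ip{v_{\pi(g)}}{\Phi e}|=|\ip{y_g}{C\Phi e}|\le W/n .
\]
Hence $\|m/\mathbb Es-\pi\|_1\le2M^2W/n$, and $n=O(1/\epsilon)$ suffices.
\end{proof}

\subsection{Chains Close to the Bridge}\label{sec:hell}
The Hellinger distance bounds $F-B$ in operator norm. This can either replace Assumption~\ref{as:comp} or be combined with it to give $A$ a true singular value gap.

\thmhell*
\begin{proof}
(a) Set $\alpha=4\sqrt K(h+\tau^{-1/2})$ and $n_P=n_Q=4\alpha\tau$. Lemma~\ref{lem:poisson}(ii) verifies the hypothesis of Lemma~\ref{lem:test}, and Lemma~\ref{lem:size} gives $\|J\|\le\alpha M$. Apply Lemma~\ref{lem:est}.

(b) Use the matrix~\eqref{eq:A} with $\alpha=h+\tau^{-1/2}\le2$ and $k=\alpha\sqrt\tau$. By Lemma~\ref{lem:size}, $\|z\|^2\le K+16K^2$. We claim that every real vector $(\phi,\xi)$ lies within distance $O(\sqrt\tau\,\eta)$ of the line through $z$, where $\eta=N\|A(\phi,\xi)\|$.

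After subtracting a multiple of $z$, which does not change $\eta$, we may write $\phi=\widehat{uv}$ with $\nu(v)=0$. For $\psi\perp\hat1$, inequality~\eqref{eq:poincare} reads $\|\psi\|\le\sqrt\tau\|B\psi\|$. With $q$ from~\eqref{eq:D}, we get
\begin{equation}\label{eq:weak}
|\ip{B\psi}{F\phi}|=\big|\ip{B\psi}{F\phi-\alpha\xi}+\alpha\ip q{D\xi}\big|\le19\,\eta\,\|B\psi\| .
\end{equation}
Since $B\hat1=0$, this bound holds for all $\psi$.

First take $\psi=\hat v$. By~\eqref{eq:factor}, \eqref{eq:dirichlet} and the inequality $c_{xy}\le K^2\pi_xP_{xy}$ for $x\ne y$, the left side of~\eqref{eq:weak} is at least $K^{-2}\|B\hat v\|^2$. So $\|B\hat v\|=O(\eta)$, and
\[
\|\phi\|\le K\|\hat v\|=O(\sqrt\tau\,\eta).
\]
Next take $\psi=\phi$. This gives $\|B\phi\|\le19\eta+\|F-B\|\|\phi\|$, and hence $\|F\phi\|=O(\eta+h\|\phi\|)$. Therefore
\[
\|\xi\|\le(\eta+\|F\phi\|)/\alpha=O(\sqrt\tau\,\eta),
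\]
which proves the claim.

It follows that $z$ spans $\ker A$ and that all other singular values of $A$ are $\Omega(\tau^{-1/2})$. By Lemma~\ref{lem:filter}(i), a filter $\Phi$ of $A$ with $n=O(\sqrt\tau)$ has norm at most $1/2$ on $z^\perp$. So $\Phi^je$ is within $2^{-j}$ of $z/\|z\|^2$. Apply Lemma~\ref{lem:sign} to $\Phi^j$. By Cauchy--Schwarz, the resulting measure satisfies $\big\|m-\pi/\|z\|^2\big\|_1\le2^{-j}$, so $j=O(\log(1/\epsilon))$ suffices. Each of the $O(nj)$ uses of $A$ costs $O(1+h\sqrt\tau)$ queries to $\Or_Q$ and $O(1)$ queries to $\Or_P$.
\end{proof}

\subsection{Lattice Langevin Chains with Nonconservative Forces}\label{sec:lattice}
All the extra calls to the bridge occur inside $D$. For a translation-invariant bridge, a Fourier transform replaces them.

\corlattice*
\begin{proof}
Let $Q$ be the chain with $b=0$. Then $\nu$ is uniform, both assumptions hold, and $\trel(Q)=d/(1-\cos(2\pi/n))\le dn^2$. The ratios $r_{xy}$ are the numbers $1\pm b_i(x)$, and $\Or_\nu$ and $\Or_Q$ have efficient circuits.

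Take $D$ to be the orthogonal projector onto the range of $B$. It satisfies~\eqref{eq:D} for every $k$, with $q=B\psi$. Label the edge $(x,x+a)$ by $(x,a)$, where $a\in\{\pm e_1,\dots,\pm e_d\}$. For a character $\chi$ of $\Z_n^d$, equation~\eqref{eq:coords} gives
\[
B\chi=\chi\otimes\frac1{\sqrt{4d}}\sum_a(1-\chi(a))\ket a .
\]
After a Fourier transform on $x$, the matrix $D$ is therefore a projector onto an explicit vector in $\mathbb C^{2d}$, controlled on $\chi$, and it is zero for $\chi=1$. It can be block-encoded to error $\delta$ with $\mathrm{poly}(d,\log(n/\delta))$ gates.

Now apply Theorem~\ref{thm:main} with $\sigma=4\log K$, and Theorem~\ref{thm:hell}(b) with $h=1$. Implementation errors add over the circuit, so it suffices to take $\delta$ inverse polynomial in $dn/\epsilon$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We use two known bounds. Computing the parity of $N$ bits with bounded error takes at least $N/2$ quantum queries~\cite{BBCMW}. Deciding whether a sufficiently long $\pm1$ string has mean $\gamma$ or $-\gamma$, where $\gamma\le1/2$, takes $\Omega(1/\gamma)$ quantum queries~\cite{NW}. Classically it takes $\Omega(1/\gamma^2)$ queries, by the standard bound for a biased coin.

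\thmlower*
\begin{proof}[Proof of (a)]
Let $m=\lfloor1/(2000\epsilon)\rfloor$. The input will consist of $m$ blocks of $\ell$ signs $\omega_{i,k}$. Let $\chi_i$ be the product of the signs in block $i$, and let $\bar\chi=\frac1m\sum_i\chi_i$. We construct instances with two properties:
\begin{enumerate}
\item For each $x$, the rows $P(x,\cdot)$ and $Q(x,\cdot)$ are determined by at most two input signs, at known positions.
\item $\pi(g)=a_0+a_1\bar\chi$, where $a_0$ and $a_1\ge1/1536$ do not depend on the input.
\end{enumerate}
Complete $\Or_Q$ to a unitary that is controlled on $x$ and whose action depends only on the row $Q(x,\cdot)$. By the first property, each oracle call is simulated with four queries to $\omega$. By the second, the possible values of $\pi(g)$ are at least $1/(768m)>2\epsilon$ apart. An $\epsilon$-estimate thus determines $\bar\chi$, and with it the parity of all $m\ell$ signs. So $\Omega(\ell/\epsilon)$ calls are needed. It remains to make $\ell$ large.

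\emph{A reversible instance with $\ell=\lfloor\sqrt\tau/8\rfloor$.}
The states are a hub $o$ and the triples $(i,k,s)\in[m]\times[2\ell]\times\{\pm1\}$. Join $o$ to each $(i,1,s)$, and join $(i,k,s)$ to $(i,k+1,s\omega_{i,k})$. Here $\omega_{i,k}$ is an input sign for $k\le\ell$ and equals $1$ for $k>\ell$. The graph is a tree with $2m$ legs of length $2\ell$.

Let $Q$ be the lazy simple random walk on this tree; its stationary distribution $\nu$ does not depend on $\omega$. Let $P$ be the lazy walk in which all edges of the leg through $(i,1,s)$ have conductance $1+s/2$. Then $\ep(P)=0$. The two chains differ only at the hub, where the ratios are $1\pm1/2$. Moreover, $\pi/\nu$ equals $1$ at the hub and $1+s/2$ on the leg through $(i,1,s)$.

Put $g(i,k,s)=s\,1\{k>\ell\}$ and $g(o)=0$. The outer half of each leg has $\nu$-mass $(2\ell-1)/(8m\ell)$, so
\[
\pi(g)=\frac{2\ell-1}{8\ell}\,\bar\chi .
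\]
Under either chain, the distance to $o$ is a lazy simple random walk on $\{0,\dots,2\ell\}$. Couple two copies by letting a fair coin decide which one moves until their distances agree, and by moving the distances together afterwards. The copies have met once the farther one reaches $o$, which takes expected time at most $8\ell^2$. Both mixing times are therefore at most $32\ell^2$, and $\trel(Q)\le48\ell^2\le\tau$. This proves the bound $\Omega(\sqrt\tau/\epsilon)$ for every $\sigma\ge0$.

\emph{A driven instance with $\ell\ge\beta\tau/4$.}
Let $\lambda=2/\tau$ and $\sqrt\lambda\le\beta\le1/2$. The states are $(i,k,s)\in[m]\times\Z_{3\ell}\times\{\pm1\}$. The edge $\{k,k+1\}$ of ring $i$ carries the sign $\omega_{i,k}$, which is an input sign for $\ell\le k<2\ell$ and equals $1$ otherwise. Let $V_\beta$ be the chain that moves $k$ forward with probability $p=(1+\beta)/2$ and backward with probability $q=(1-\beta)/2$, and multiplies $s$ by the sign of the edge crossed. This chain is doubly stochastic, and $V_0$ is symmetric.

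Let $\nu$ be uniform, $I_0=\{0,\dots,\ell-1\}$ and $I_1=\{2\ell,\dots,3\ell-1\}$. For $x=(i,k,s)$ define
\begin{gather*}
\mu_x=\nu_x\big(1+\tfrac s2\,1\{k\in I_0\}\big),\qquad g_x=s\,1\{k\in I_1\},\\
P_{xy}=(1-\lambda)(V_\beta)_{xy}+\lambda\mu_y,\qquad Q_{xy}=(1-\lambda)(V_0)_{xy}+\lambda\nu_y .
\end{gather*}
Then $\frac12Q\le P\le\frac32Q$ entrywise. The stationary distribution is $\pi=\sum_{t\ge0}\lambda(1-\lambda)^t\mu V_\beta^t$, so double stochasticity gives $\frac12\nu\le\pi\le\frac32\nu$. The resets give $\trel(Q)\le1/\lambda\le\tau$ and $\tmix(P)\le\lceil\lambda^{-1}\log4\rceil\le\tau$. The squared Hellinger distance is jointly convex and at most half the $\chi^2$-divergence. With Lemma~\ref{lem:size}, this yields
\begin{equation}\label{eq:hard}
h(P,Q)^2\le\beta^2/2+\lambda/8\le\beta^2,\qquad\ep(P)\le256\beta^2 .
\end{equation}

To compute $\pi(g)$, run the position $k$ from a uniform start for a geometric number of steps, equal to $t$ with probability $\lambda(1-\lambda)^t$. A path from $I_0$ to $I_1$ crosses all input edges an even number of times, or all of them an odd number of times. It multiplies $s$ by $1$ in the first case and by $\chi_i$ in the second. Let $p_0$ and $p_1$ be the probabilities of these two kinds of path. They do not depend on $\omega$. Since $\nu(g)=0$,
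\[
\pi(g)=\tfrac12(p_0+p_1\bar\chi).
\]

We now choose $\ell$ and bound $p_1$. Let $\Gamma(j)$ be the probability that the net displacement in $\Z$ equals $j$. Let $\varrho<1$ be the probability that the displacement reaches $+1$ before the walk is stopped. By memorylessness, $\Gamma(j)=\varrho^j\Gamma(0)$ for $j\ge0$. The drift is forward, so $\sum_{j\ge0}\Gamma(j)\ge1/2$. Hence $\Gamma(0)\ge\kappa/2$, where $\kappa=1-\varrho$. Conditioning on the first step gives $\varrho=(1-\lambda)(p+q\varrho^2)$, and so
\[
\beta\kappa\le(1-\varrho)(p-q\varrho)=\lambda(p+q\varrho^2)\le\lambda .
\]
Thus $\kappa\le\lambda/\beta\le1/2$. Choose $\ell=\lfloor1/\kappa\rfloor\ge1/(2\kappa)\ge\beta\tau/4$. Then $\varrho^{3\ell}\ge4^{-3}$. A path from $k\in I_0$ to $k'\in I_1$ with net displacement $k'-k$ is of the odd kind, so
\[
p_1\ge\frac1{3\ell}\sum_{k\in I_0}\sum_{k'\in I_1}\Gamma(k'-k)\ge\frac\ell3\cdot\frac\kappa2\cdot\frac1{64}\ge\frac1{768}.
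\]
This proves the bound $\Omega(\beta\tau/\epsilon)$.

\emph{Choice of instance.} If $\sigma\tau<512$, use the reversible instance. Otherwise use the driven instance with $\beta=\sqrt\sigma/16$, which satisfies the promise by~\eqref{eq:hard}. For the Hellinger promise, take $\beta=\min\{h,1/2\}$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $n=\lfloor\sqrt\tau\rfloor$ and $\gamma=1/\lfloor n/(40\epsilon)\rfloor$, so that $40\epsilon\le n\gamma\le1/2$. The input is a long string $\omega\in\{\pm1\}^{\Z_m}$ with mean $\bar\omega=\pm\gamma$.

On $\Z_{2n}\times\Z_m$, let $Q$ stay put with probability $1/2$ and otherwise add a uniformly random pair $(a,j)\in\{\pm1\}\times\Z_m$. Then $\nu$ is uniform and $\trel(Q)=2/(1-\cos(\pi/n))\le\tau$. Define $P$ by multiplying the probability of the move $(a,j)$ from position $k$ by $1+\frac12\omega_j\,a\,\varsigma_k$. Here $\varsigma_k$ is $1$ for $0<k<n$, is $-1$ for $n<k<2n$, and is $0$ for $k\in\{0,n\}$. Each ratio depends on at most one input sign.

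By symmetry, the second coordinate is uniform and independent of the position under $\pi$. Write $|\cdot|$ for the distance from $0$ on the ring. The position is a lazy walk in which the edge with midpoint $y$ has conductance $e^{t|y|/n}$, where
\[
t=n\log\frac{1+\bar\omega/2}{1-\bar\omega/2},\qquad n\gamma\le|t|\le\log2 .
\]
So the stationary position is a uniformly random endpoint of an edge drawn in proportion to its conductance. In particular, $\frac12\nu\le\pi\le2\nu$.

Take $g=|k|/n$. Then $\pi(g)$ is the mean of $Y\in\{\frac1{2n},\frac3{2n},\dots,1-\frac1{2n}\}$ under the weights $e^{tY}$. The derivative of this mean in $t$ is the variance of $Y$. For $|t|\le\log2$ that variance is at least half the variance under uniform weights, hence at least $1/32$. The two possible values of $\pi(g)$ therefore differ by at least $n\gamma/16>2\epsilon$. An $\epsilon$-estimate decides the sign of $\bar\omega$, and both bounds follow.
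\end{proof}

\begin{remark}\label{rem:lower}
With $m=1$ in part (a), a constant number of samples of small constant error reveals the parity. So drawing one such sample, ordinary or signed, takes $\Omega(\sqrt{\tau(1+\sigma\tau)})$ queries.

The driven instance also shows that the $O(\sqrt\tau/\epsilon)$ bound for a known bridge needs the condition $Q_{xy}\le KP_{xy}$. Take $\beta=1/2$ and replace $Q$ by its average over $\omega$. This bridge is known and satisfies all the other hypotheses with $K=3$, yet $\Omega(\tau/\epsilon)$ queries are necessary.
\end{remark}

\appendix
\section{Proofs of the lemmas on block-encodings}\label{app:poly}
For odd $n$, let $T_n$ be the Chebyshev polynomial and put $f_n(s)=(T_n(s)/(ns))^2$. This is an even polynomial of degree $2n-2$. With $s=\sin\vartheta$ it equals $(\sin n\vartheta/(n\sin\vartheta))^2$. So $f_n(0)=1$ and
\begin{equation}\label{eq:fejer}
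0\le f_n(s)\le\min\{1,(ns)^{-2}\}\qquad\text{on }[-1,1].
\end{equation}

\lemamp*
\begin{proof}
Choose an odd $n\in[k,k+2]$ and let $p(s)=\int_0^sf_n\big/\int_0^1f_n$. This polynomial is odd, increasing, and bounded by $1$ on $[-1,1]$. By~\eqref{eq:fejer}, $\int_0^1f_n\le2/n$. For $0\le s\le1/n$ we have $ns\le n\vartheta\le\pi/2$, so $f_n(s)\ge4/\pi^2$. Hence
\[
p(s)\ge\frac2{\pi^2}\min\{ns,1\}\ge\frac15\min\{ks,1\}\qquad(0\le s\le1).
\]
Let $G^{[k]}=\sum_ip(s_i)l_ir_i^\dagger$, which has the same kernel as $G$. Put
\[
y'=\sum_{s_i>0}\frac{s_i}{p(s_i)}\ip{l_i}y\,l_i .
\]
Then $(G^{[k]})^\dagger y'=G^\dagger y$, and the norm bound follows from $s/p(s)\le5(s+1/k)$.
\end{proof}

\lemfilter*
\begin{proof}
Let $\Phi=f_n(\sqrt{G^\dagger G})$. Every claim except (ii) follows from $f_n(0)=1$ and~\eqref{eq:fejer}. For (ii), use $1-\cos2j\vartheta=2\sin^2j\vartheta\le2j^2s^2$ to get
\[
\sqrt{f_n(s)}\ge\frac{\sin n\vartheta}{n\sin\vartheta}=\frac1n\sum_{|j|\le(n-1)/2}\cos2j\vartheta\ge1-\frac{n^2s^2}2 .
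\]
Thus $0\le1-\sqrt{f_n(s)}\le\min\{1,n^2s^2\}\le n|s|$, and so $\|(I-\Phi^{1/2})\zeta\|\le n\|G\zeta\|$. Finally,
\[
\|\Phi^{1/2}e\|\ge|\ip e{\Phi^{1/2}\zeta}|\ge|\ip e\zeta|-n\|G\zeta\| .\qedhere
\]
\end{proof}

\section{Proofs of the lemmas on currents and the Poisson equation}\label{app:current}
Assumption~\ref{as:dom} is in force in both lemmas.

\lemsize*
\begin{proof}
Since $I-S$ annihilates $\ket{x,x}$, we have $F-B=(I-S)E/\sqrt2$, where
\[
E\ket x=\sum_{y\ne x}(r_{xy}-1)\sqrt{Q_{xy}}\ket{x,y}.
\]
The columns of $E$ are orthogonal, and their squared norms are
\[
\sum_{y\ne x}(\sqrt{r_{xy}}+1)^2\big(\sqrt{P_{xy}}-\sqrt{Q_{xy}}\big)^2\le8Kh^2 .
\]
So $\|F-B\|\le4\sqrt Kh$. Because $B^\dagger J=0$, we have $\|J\|^2=\ip J{(F-B)\hat u}$, which gives the first bound on $\|J\|$.

Now assume comparability. For $x\ne y$ with $c_{xy}>0$, the numbers $a=\pi_xP_{xy}$ and $b=\pi_yP_{yx}$ both lie in $[K^{-2}c_{xy},K^2c_{xy}]$. By the mean value theorem,
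\[
\frac{(a-b)^2}{K^2c_{xy}}\le(a-b)\log\frac ab\le\frac{K^2(a-b)^2}{c_{xy}} .
\]
Sum over $x,y$ and use $J_{xy}^2=(a-b)^2/(2c_{xy})$ to obtain the two-sided bound. The last claim follows from $\|\hat u\|^2\le K$.
\end{proof}

\lempoisson*
\begin{proof}
If $\tmix(P)\le\tau$, take $w=\sum_{t\ge0}(P^tg-\pi(g))$. Then $\|\hat w\|\le\|w\|_\infty\le2\tau\sum_{j\ge0}2^{-j}=4\tau$.

(i) For any solution $w$, the inequality $c_{xy}\le K^2\pi_xP_{xy}$ for $x\ne y$ and identity~\eqref{eq:dirichlet} give
\[
\|B\hat w\|^2\le K^2\sum_x\pi_xw_x\,(g_x-\pi(g))\le K^2\Big(\sum_x\pi_xw_x^2\Big)^{1/2}\le K^3\|\hat w\| .
\]
Here we used $\mathrm{Var}_\pi(g)\le1$. If $\trel(Q)\le\tau$, choose the solution with $\nu(w)=0$. Then~\eqref{eq:poincare} gives $\|\hat w\|^2\le\tau K^3\|\hat w\|$. In either case $\|\hat w\|\le4K^3\tau$, and hence $\|B\hat w\|^2\le4K^6\tau$.

(ii) By~\eqref{eq:factor} and Lemma~\ref{lem:size},
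\[
\|B\hat w\|^2=\ip{B\hat w}{F\hat w}-\ip{B\hat w}{(F-B)\hat w}\le2\|\hat w\|+4\sqrt Kh\,\|\hat w\|\,\|B\hat w\| .
\]
Therefore $\|B\hat w\|\le\sqrt{2\|\hat w\|}+4\sqrt Kh\|\hat w\|$. Substituting $\|\hat w\|\le4\tau$ completes the proof.
\end{proof}

\end{document}
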